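# Depth Raises Capacity Exactly up to the Dimension of the Data: Sharp Margin Bounds for ELU and Squared-ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a constraint on the weights, depth is expected to help a network reach a large margin and to make generalization harder. This tradeoff is usually argued from upper bounds, which cannot show that either effect is real. We determine both effects, up to logarithmic factors, for networks of unlimited width with an $\ell_1$ constraint on each unit. The activation may be any function that is smooth except for a jump at zero in its $k$-th derivative, $k\ge2$. Examples are ELU, softsign and the higher powers of ReLU. For $L$ hidden layers and data on an $n$-dimensional manifold, the metric entropy and the fat-shattering dimension at scale $\gamma$ have order $\gamma^{-\alpha_{L,n}}$, where
$$\alpha_{L,n}=\frac{2n}{n+2k+1-\alpha_{L-1,n-1}},\qquad \alpha_{0,n}=\alpha_{L,0}=0 .$$
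Each of the first $n$ hidden layers strictly increases the exponent, and later layers leave it unchanged. We deduce matching upper and lower bounds on the test error at a given margin, and on the margin with which arbitrary labels can be fitted.

## 1 Introduction

Deep neural networks (DNN) often have more parameters than training examples, so their capacity is commonly measured by the size of their weights. Sun et al. (2016) asked what depth does when the incoming weights of every unit have bounded $\ell_1$ norm. They proposed that depth lowers the empirical margin error and raises the capacity. Their theoretical evidence consists of two upper bounds that grow with depth, one on the Rademacher average (RA) and one on Betti numbers. The true size of the two effects was left undetermined.

On the side of capacity, RA bounds have since been sharpened (Neyshabur, Tomioka, and Srebro 2015; Golowich, Rakhlin, and Shamir 2018; Barron and Klusowski 2019). At every fixed depth they require about $\gamma^{-2}$ examples to learn at margin $\gamma$. This exponent is not sharp in fixed dimension. For one hidden layer with activation $\max(0,t)^k$ on $\mathbb R^d$, the entropy exponent is $2d/(d+2k+1)$ (Siegel and Xu 2024). For deeper networks, Nakhleh and Nowak (2026) give general upper bounds, and lower bounds inherited from one hidden layer. They note the gap between the two exponents.

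On the side of representation, most depth separations count units (Eldan and Shamir 2016; Telgarsky 2016). Under norm constraints, Parkinson et al. (2024) separate one hidden ReLU layer from two, and Nakhleh and Nowak (2026) show that depth adds nothing, up to a constant, to ReLU networks with a single input. These results do not give the contribution of a general layer.

In this paper we find the exponent at every depth and in every dimension, for all activations of the type described in the abstract. To our knowledge it was not known for these activations beyond one hidden layer. The answer has a geometric explanation. At fine scales, a unit matters only near the hypersurface where its input changes sign. The earlier layers contribute by shaping this hypersurface, and their freedom to do so is their capacity on a set of one dimension less. Each layer therefore uses up one dimension, and after $n$ layers none is left.

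Section 2 fixes the setting. Section 3 proves the upper and lower bounds on capacity. Section 4 derives the consequences for large margin classification, and Section 5 concludes.

## 2 Preliminaries

Let $\Omega=[-1,1]^d$. The input space $\mathcal X\subseteq\Omega$ has dimension $n$, $1\le n\le d$, in the following sense. It is a finite union of *pieces*, each of which is, after a permutation of the coordinates, the graph of a $C^2$ map $\mathbb R^n\to\mathbb R^{d-n}$ over a closed cube. Examples are $\Omega$ itself and any closed $n$-dimensional $C^2$ submanifold contained in $\Omega$.

The activation $\phi$ has *order* $k$ if there are $\phi_-,\phi_+\in C^\infty(\mathbb R)$ such that $\phi=\phi_-$ on $(-\infty,0]$, $\phi=\phi_+$ on $[0,\infty)$, and $\phi_+-\phi_-$ vanishes at $0$ to order exactly $k$. We assume $k\ge2$. ELU ($t$ for $t\ge0$ and $e^t-1$ otherwise) and softsign $t/(1+|t|)$ have order $2$. The function $\max(0,t)^k$ has order $k$.

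Fix $A>0$. Let $\mathcal F_A^0$ consist of the functions $b+w\cdot x$ with $|b|+\|w\|_1\le A$, and put
$$\mathcal F_A^{L}=\Big\{b+\sum_i w_i\,\phi(f_i):\ f_i\in\mathcal F_A^{L-1},\ |b|+\sum_i|w_i|\le A\Big\},$$
where the sum has any finite length. This is the class of Sun et al. with biases and unlimited width, except that our $L$ counts hidden layers. It includes convolutional layers with average pooling.

We write $H(\mathcal F,\varepsilon,E)$ for the logarithm of the smallest size of a subset of $\mathcal F$ that approximates $\mathcal F$ within $\varepsilon$, uniformly on $E$. A finite set $X$ is *$\gamma$-shattered* if there are levels $t_x$ such that for every $\sigma\in\{\pm1\}^X$ some $f\in\mathcal F$ has $\sigma_x(f(x)-t_x)\ge\gamma$ on $X$. The largest size of such a set is $\mathrm{fat}_\gamma(\mathcal F)$.

Constants $c,C>0$ may depend on $d,L,A,\phi,\mathcal X$ and other fixed parameters. The notation $\lesssim$ hides such a constant and a fixed power of the logarithm of the scale parameter under discussion.

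Call $f$ *regular* if $|f|\le B$, $|\nabla f|\le B$ and $\nabla f$ is $B$-Lipschitz on $\Omega$. Since $\phi'$ is locally Lipschitz, we can fix $B\ge4$ so that all members of $\mathcal F_A^0,\dots,\mathcal F_A^L$, and the graph equations of the pieces, are regular. A regular function satisfies
$$|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le B|y-x|^2. \tag{1}$$

We use three standard facts.

**(F1)** If $I$ is finite, $\mathcal F\subseteq[-R,R]^I$ and $0<\varepsilon\le R$, then
$$\mathrm{fat}_{2\varepsilon}(\mathcal F)\ln2\le H(\mathcal F,\varepsilon,I)\le C\big(1+\mathrm{fat}_{\varepsilon/8}(\mathcal F)\big)\ln^2(2R|I|/\varepsilon)$$
(Alon et al. 1997; Anthony and Bartlett 1999, Chapter 12).

**(F2)** $H(\mathcal F_A^L,\varepsilon,\Omega)\lesssim\varepsilon^{-2}$. Indeed, the RA on any $m$ points is at most $C/\sqrt m$ by layerwise contraction (Bartlett and Mendelson 2002; Sun et al. 2016). Hence $\mathrm{fat}_\gamma\le C\gamma^{-2}$, and (F1) applies on a fine net of $\Omega$.

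**(F3)** For finite $Y$, give $\mathbb R^Y$ the norm $\|v\|^2=|Y|^{-1}\sum_xv_x^2$, and let $H_2$ denote entropy in this norm. With independent standard Gaussians $g_x$, let
$$w(T)=|Y|^{-1/2}\,\mathbb E\sup_{v\in T}\Big|\sum_xg_xv_x\Big|.$$
This width is subadditive, is unchanged by taking absolutely convex hulls, and is not increased by orthogonal projections. We have $\sup_T\|v\|\le Cw(T)$ and $H_2(T,\varepsilon)\le Cw(T)^2/\varepsilon^2$. Conversely, if $\sup_T\|v\|\le W$ and $H_2(T,\varepsilon)\le W^2/\varepsilon^2$ for $\varepsilon\ge\varepsilon_0$, then
$$w(T)\le CW\ln(2+W/\varepsilon_0)+C\varepsilon_0\sqrt{|Y|}.$$
These are the inequalities of Sudakov and Dudley (Ledoux and Talagrand 1991).

## 3 The Role of Depth in Norm-Constrained Networks

**Definition 1.** Put $\alpha_{0,j}=\alpha_{L,0}=0$. For $L,j\ge1$, put
$$s_{L,j}=\frac{j+2k+1-\alpha_{L-1,j-1}}2,\qquad \alpha_{L,j}=\frac{j}{s_{L,j}} .$$

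Induction gives $\alpha_{L,j}<2$ and $s_{L,j}\ge2$, and hence $\alpha_{L,j}\le j/2$. It also gives
$$\alpha_{1,n}<\alpha_{2,n}<\dots<\alpha_{n,n}=\alpha_{n+1,n}=\cdots. \tag{2}$$

**Theorem 1.** *Let $\phi$ have order $k\ge2$, and let $L\ge1$. For all sufficiently small $\gamma$, both $H(\mathcal F_A^L,\gamma,\mathcal X)$ and the fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal F_A^L)$ on $\mathcal X$ lie between*
$$\gamma^{-\alpha_{L,n}}\ln^{-C}(1/\gamma)\qquad\text{and}\qquad\gamma^{-\alpha_{L,n}}\ln^{C}(1/\gamma).$$
*The same holds for the entropy in $L^2(P)$, for any distribution $P$ on $\mathcal X$ that dominates a positive multiple of the surface measure of one piece.*

The next two subsections prove the upper and the lower bound.

### 3.1 Capacity

The induction on depth passes from $\mathcal X$ to sets on which several networks nearly vanish. These sets can be very irregular where the gradients are small, so we keep track of a determinant.

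**Definition 2.** A set $E\subseteq\Omega$ is *$(j,V,r)$-thin* if there are regular functions $F_1,\dots,F_{d-j}$ such that, for all $x\in E$,
$$|F_i(x)|\le Br^2,\qquad \det\Sigma_r(x)\ge\frac{r^{2j}}{V^2},\qquad\text{where }\ \Sigma_r=r^2I+\sum_i\nabla F_i\nabla F_i^{\top}.$$

One may think of $j$ as the dimension, $V$ as the area and $r$ as the resolution. The sum in $\Sigma_r$ has rank at most $d-j$, so $r^{-2j}\det\Sigma_r$ is nondecreasing in $r$. Thus a thin set remains thin when $r$ is increased. A nonempty thin set with $r\le1$ has $V\ge c$. Each piece of $\mathcal X$ is $(n,1,r)$-thin for every $r$, by its graph equations.

For $x,y\in E$ and $v=x-y$, inequality (1) gives
$$|\Sigma_r(x)^{1/2}v|\le r|v|+dB(2r^2+|v|^2). \tag{3}$$

Put $C_1=\sqrt{1+4dB}$. We say that $f$ *cuts* a finite set $G$ *at height* $h$ if
$$\max_G|f|\le4h\qquad\text{and}\qquad\operatorname{osc}_Gf:=\max_Gf-\min_Gf\ge h/8 .$$
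The first lemma finds a small group of points that is rarely cut. Its proof adapts the lifting by normals used in the approximation of convex bodies (Dudley 1974).

**Lemma 1.** *Let $E$ be $(j,V,r)$-thin with $r\le1$, and fix an integer $q\ge2$. Let $\pi$ be a finitely supported distribution on pairs $(f,h)$, with $f$ regular and $h>0$. Any set of at least $C_2Vr^{-j}$ points of $E$ contains a set $G$ of $q$ points such that*
$$\operatorname{diam}G\le C_1r,\qquad \mathbb E_\pi\big[h\,\mathbb I\{f\text{ cuts }G\text{ at height }h\}\big]\le C_2r^2 .$$
*Here $C_2$ depends only on $d,B,q$.*

*Proof.* Let $\theta_h(t)$ be $t/(4h)$ clipped to $[-1,1]$. Define
$$u(x)=\mathbb E_\pi\big[\theta_h(f(x))\nabla f(x)\big],$$
$$\Delta(x,y)=\mathbb E_\pi\big[(\theta_h(f(x))-\theta_h(f(y)))(f(x)-f(y))\big].$$
The integrand in $\Delta$ is nonnegative. By (1), with $v=x-y$,
$$(u(x)-u(y))\cdot v\ge\Delta(x,y)-2B|v|^2 .$$

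Let $\lambda=2B+2dB+2$, and attach to each $x\in E$ the ellipsoid
$$\{u(x)+\lambda x+\Sigma_r(x)^{1/2}z:\ |z|\le1\}.$$
These ellipsoids have volume at least $cr^j/V$ and lie in a ball of radius $C$. If $C_2$ is large, $q$ of the ellipsoids attached to the given points therefore share a point. Let $G$ be the corresponding $q$ points.

For $x,y\in G$, subtract the two expressions for the common point and take the inner product with $v=x-y$. By (3),
$$\Delta(x,y)+(\lambda-2B)|v|^2\le2r|v|+2dB(2r^2+|v|^2).$$
Since $2r|v|\le r^2+|v|^2$, we obtain $\Delta(x,y)+|v|^2\le C_1^2r^2$. This bounds the diameter.

If $f$ cuts $G$ at height $h$, then for some $x,y\in G$ the integrand in $\Delta(x,y)$ is at least $h/256$. Summing over pairs bounds the required expectation by $256q^2C_1^2r^2$. ∎

The second lemma shows that the groups cut by a single function form a thin set of lower dimension.

**Lemma 2.** *Let $E$ be $(j,V,r)$-thin with $j\ge1$, let $f$ be regular, and let $h\ge32BC_1^2r^2$.*

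*(a) The set $\{x\in E:|f(x)|\le4h\}$ is $(j-1,V/r,\sqrt h)$-thin.*

*(b) Any union of subsets of $E$ that have diameter at most $C_1r$ and are cut by $f$ at height $h$ is $(j-1,CVr/h,\sqrt h)$-thin.*

*Proof.* Add $f$ to the list $F_1,\dots,F_{d-j}$. All these functions are at most $Bh$ in absolute value on either set. By monotonicity, it suffices to check the determinant condition at resolution $r\le\sqrt h$. The new determinant is
$$\det\Sigma_r\cdot\big(1+\nabla f^\top\Sigma_r^{-1}\nabla f\big).$$
The second factor is at least $1$, which proves (a).

For (b), let $x$ belong to one of the subsets. Choose $y$ in the same subset with $|f(x)-f(y)|\ge h/16$, and put $v=x-y$. Then $|\nabla f(x)\cdot v|\ge h/32$ by (1), and $v^\top\Sigma_r(x)v\le Cr^4$ by (3). The Cauchy–Schwarz inequality gives $\nabla f^\top\Sigma_r^{-1}\nabla f\ge ch^2/r^4$. The new determinant is thus at least $r^{2(j-1)}(CVr/h)^{-2}$. ∎

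**Theorem 2.** *Fix $0\le j\le d$ and $a\ge1$. Let $0<\eta\le1/2$ and $\eta^a\le\varepsilon\le\eta$. Every nonempty $(j,V,\sqrt\eta)$-thin set $E$ satisfies*
$$H(\mathcal F_A^L,\varepsilon,E)\lesssim V\eta^{-\alpha_{L,j}}(\eta/\varepsilon)^2 .$$
*The hidden factor is $C\ln^C(1/\eta)$, independently of $E$ and $V$.*

Groups with few crossings, combined with local polynomials, were used for zonoids by Matoušek (1996) and for shallow networks by Siegel (2025). There the groups need only avoid hyperplanes. Here they must avoid the zero sets of all shallower networks.

*Proof.* We use induction on $L$, for all $j$ and $a$ together. The case $L=0$ is clear because $\mathcal F_A^0$ is bounded and finite-dimensional. Let $L\ge1$. We may assume that $\eta$ is small.

Put $s=s_{L,j}$ if $j\ge1$, and $s=k$ if $j=0$. Set
$$r=\eta^{1/s},\qquad W=\sqrt V\,r^{s-j/2}.$$
Since $s\ge2$, the set $E$ is $(j,V,r)$-thin. Also $Vr^{-j}=V\eta^{-\alpha_{L,j}}$ and $W^2=V\eta^{2-\alpha_{L,j}}$. By (F1), applied on an $\varepsilon/(4B)$-net of $E$, it suffices to prove
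$$|X|\lesssim Vr^{-j}+W^2/\gamma^2 \tag{4}$$
for every $X\subseteq E$ that is $\gamma$-shattered, where $\gamma=\varepsilon/16$. We may assume $|X|\ge2C_2Vr^{-j}$, with $C_2$ taken for the value of $q$ chosen below.

The points of $X$ are $2\gamma/B$-separated, so $|X|\le r^{-C}$. Fix a constant integer $J\ge k$ with $r^J\sqrt{|X|}\le r^s$. Let $q$ be twice the dimension of the space of polynomials of degree at most $J^L$ on $\mathbb R^d$. A *group* is a $q$-element subset of $X$ of diameter at most $C_1r$.

Put $h_0=32\sqrt q\,BC_1^2r^2$. The *heights* are $h_0,2h_0,4h_0,\dots$, ending with the first one that exceeds $BC_1r+h_0$. There are $O(\ln(1/r))$ heights, all in $[r^2,Cr]$. For $h>h_0$, a group is *$h$-active* for $f$ if $f$ cuts it at height $h$. It is *$h_0$-active* if $|f|\le4h_0$ on it.

If $j\ge1$, put $\alpha'=\alpha_{L-1,j-1}$ and
$$I_h=V(r/h)h^{-\alpha'},\qquad \mu_h=r^2/h .$$
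If $j=0$, put $I_h=V$ and $\mu_h=1$.

**Step 1: quantities supported on active groups have small entropy.** Fix $l<L$ and a height $h$. Consider at most $r^{-C}$ uniformly bounded functionals $\kappa_i$ on $\mathcal F_A^l$, each attached to a group $G_i$. Suppose that
$$|\kappa_i(f)-\kappa_i(g)|\le\max_{G_i}|f-g|,$$
and that $\kappa_i(f)=0$ unless $G_i$ is $h$-active for $f$. We claim that, for $r^{2J}\le\delta\le h$, the vectors $(\kappa_i(f))_i$ have entropy
$$\lesssim I_h(h/\delta)^2 \tag{5}$$
at scale $\delta$ in the maximum norm.

Suppose that a set $T$ of indices is $\delta/8$-shattered. Choose each sign to agree with the sign of the corresponding level. This produces a single $f_0$ with $\kappa_i(f_0)\ne0$ for every $i\in T$. All the groups $G_i$, $i\in T$, are therefore active for $f_0$.

If $j\ge1$, their union $E'$ is $(j-1,CVr/h,\sqrt h)$-thin by Lemma 2. If $j=0$, it is $(0,V,\sqrt h)$-thin as a subset of $E$. The $2^{|T|}$ shattering functions are $\delta/4$-separated on $E'$. The induction hypothesis with $h$ in place of $\eta$, together with the monotonicity of the exponents in depth, gives $|T|\lesssim I_h(h/\delta)^2$. Now (F1) gives (5).

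**Step 2: choosing the groups.** We find disjoint groups whose union $Y$ has $|Y|\ge|X|/2$, with the following property. For every $l<L$, $f\in\mathcal F_A^l$ and $h>h_0$, the fraction of chosen groups $G$ such that
$$\max_G|f|\le3h,\qquad\operatorname{osc}_Gf\ge h/4 \tag{6}$$
is $\lesssim\mu_h$.

For $j=0$ the property is vacuous, and repeated use of Lemma 1 supplies the groups. Let $j\ge1$. Apply Step 1 with $\delta=h/32$ to the functionals
$$\kappa_G(f)=\tfrac12\max\Big(0,\ \min\big(4h-\max_G|f|,\ \operatorname{osc}_Gf-h/8\big)\Big),$$
indexed by all groups. We obtain a net $\mathcal N_{l,h}\subseteq\mathcal F_A^l$ with $\ln|\mathcal N_{l,h}|\lesssim I_h$. Condition (6) implies $\kappa_G(f)\ge h/16$. Hence the representative of $f$ in the net cuts every group satisfying (6).

We choose the groups one at a time by reweighting, as in Chazelle and Welzl (1989). After $t$ choices, let $n_t(f,h)$ count the chosen groups that $f$ cuts at height $h$. Define
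$$\Phi_t=\sum_{l<L}\ \sum_{h>h_0}\ \sum_{f\in\mathcal N_{l,h}}\omega_{l,h,f},\qquad \omega_{l,h,f}=\frac{2^{n_t(f,h)}}{|\mathcal N_{l,h}|\,(1+C_2r^2/h)^t}.$$
While at least half of $X$ is unused, apply Lemma 1 to the unused points, with $\pi$ proportional to $\omega_{l,h,f}/(h+C_2r^2)$. For the resulting group $G$,
$$\Phi_{t+1}-\Phi_t=\sum\frac{\omega_{l,h,f}}{h+C_2r^2}\Big(h\,\mathbb I\{f\text{ cuts }G\text{ at height }h\}-C_2r^2\Big)\le0 .$$
At the end we have $t\ge cVr^{-j}$ and $\Phi_t\le\Phi_0\le C\ln(1/r)$. Every member of the nets thus has $n_t(f,h)\lesssim t\mu_h+I_h$. Finally, $h\ge r^2$ and $2\alpha'\le j-1$ give
$$I_h\le V(r/h)r^{1-j}\le Ct\mu_h .$$
This proves the property.

**Step 3: little remains after removing local polynomials.** Consider the vectors in $\mathbb R^Y$ that agree on each chosen group with some polynomial of degree at most $J^l$. Let $\Pi_l$ be the orthogonal projection onto the orthogonal complement of this space. We show that
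$$w(\Pi_l\mathcal F_A^l)\lesssim W\qquad(0\le l\le L). \tag{7}$$
The width is zero for $l=0$. Suppose (7) holds for some $l<L$. By (F3), it suffices to bound the width of $\{\Pi_{l+1}\phi(f):f\in\mathcal F_A^l\}$.

On $Y$, write $f=p+f^\sharp$ with $f^\sharp=\Pi_lf$. By (1), $|f^\sharp|\le h_0/32$ pointwise. The oscillation of $p$ on a group is therefore smaller than the largest height.

Let $T_\pm$ be the Taylor polynomials of $\phi_\pm$ at $0$ of degree $J$, and put
$$\psi(t)=(T_+(t)-T_-(t))\,\mathbb I\{t>0\}.$$
On a group where $p$ takes both signs, $\phi(p)=T_-(p)+\psi(p)+O(r^J)$. On any other group, Taylor expansion about one value of $p$ shows that $\phi(p)$ is within $O(r^J)$ of a polynomial of degree $J$ in $p$. On such a group $\Pi_{l+1}\psi(p)=0$. Since $\Pi_{l+1}$ annihilates polynomials of degree $J$ in $p$, group by group,
$$\Pi_{l+1}\phi(f)=\Pi_{l+1}R(f)+\Pi_{l+1}\psi(p)+O(r^J), \tag{8}$$
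where $R(f)=\phi(f)-\phi(f-f^\sharp)$. The last term has width at most $Cr^J\sqrt{|Y|}\le CW$.

*The first term of (8).* Let $W'=\max(W,w(\Pi_l\mathcal F_A^l))$. By (F3), $\|f^\sharp\|\le CW'$. Since $\phi$ and $\phi'$ are locally Lipschitz, we have $\|R(f)\|\le CW'$ and
$$\|R(f)-R(g)\|\le C\|f^\sharp-g^\sharp\|+CW'\sup_\Omega|f-g| .$$
Sudakov's inequality and (F2) bound the entropy of $\{R(f)\}$ at any scale $\delta\ge r^J$ by $\lesssim(W'/\delta)^2$. By (F3), its width is $\lesssim W'\lesssim W$.

*The second term of (8).* Take a piecewise linear partition of unity $(\chi_h)$, indexed by the heights, on the interval from $0$ to the largest height. We choose $\chi_h$ to be $2/h$-Lipschitz and supported in $[h/2,2h]$, except that $\chi_{h_0}$ is supported in $[0,2h_0]$. On each chosen group $G$, put
$$c_h(f)=\chi_h\big(\max_G|p|\big)\,\Pi_{l+1}\psi(p).$$
Then $\Pi_{l+1}\psi(p)=\sum_hc_h(f)$.

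For $|t|\le2h$ we have $|\psi(t)|\le Ch^k$ and $|\psi'(t)|\le Ch^{k-1}$. So $|c_h(f)|\le Ch^k$, and each coordinate of $c_h(f)$ is a $Ch^{k-1}$-Lipschitz function of the values of $f$ on its group.

If $c_h(f)$ is nonzero on $G$, then $p$ takes both signs there and $\max_G|p|$ lies in the support of $\chi_h$. Hence $G$ is $h$-active, and (6) holds if $h>h_0$. By Step 2, $c_h(f)$ is supported on a fraction $\lesssim\mu_h$ of $Y$. This also holds for $h=h_0$, since $\mu_{h_0}\ge c$.

Apply Step 1 to the coordinates of $c_h(f)/(Ch^{k-1})$. By the bound on the supports, a distance $\delta$ in these coordinates gives $\|c_h(f)-c_h(g)\|\lesssim\sqrt{\mu_h}\,h^{k-1}\delta$. Likewise $\|c_h(f)\|\lesssim\sqrt{\mu_h}\,h^k$. Thus (5) and (F3) yield
$$w(\{c_h(f)\})\lesssim h^k\sqrt{\mu_hI_h}+r^J\sqrt{|Y|}.$$
For $j=0$, the first term is at most $C\sqrt Vr^k=CW$. For $j\ge1$, it equals
$$\sqrt V\,r^{3/2}h^{k-1-\alpha'/2}\le C\sqrt V\,r^{k+1/2-\alpha'/2}=CW, \tag{9}$$
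because $k\ge2$, $\alpha'<2$ and $h\le Cr$. Summing over the heights proves (7).

**Step 4: comparison with shattering.** Let $g$ be a standard Gaussian vector in $\mathbb R^Y$, and put $\xi=\Pi_Lg$. Since $Y$ is $\gamma$-shattered,
$$\sup_{f\in\mathcal F_A^L}\sum_x\xi_xf(x)\ge\sum_x\xi_xt_x+\gamma\sum_x|\xi_x| .$$
The variance of $\xi_x$ is $(\Pi_L)_{xx}\le1$, so $\mathbb E|\xi_x|\ge c(\Pi_L)_{xx}$. By the choice of $q$, the trace of $\Pi_L$ is at least $|Y|/2$. Taking expectations gives $w(\Pi_L\mathcal F_A^L)\ge c\gamma\sqrt{|Y|}$. Together with (7), this proves (4). ∎

Apply Theorem 2 to each piece of $\mathcal X$, with $j=n$, $V=1$ and $\varepsilon=\eta$. This bounds the uniform entropy, and hence gives all the upper bounds of Theorem 1.

### 3.2 Representation Power

We now construct networks that attain the bound. Let $\mathcal B_L$ be the uniform closure of $\mathcal F_A^L$ on $\Omega$, and put
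$$\|u\|_L=\inf\{R>0:u\in R\mathcal B_L\}.$$
For complex $u$, add the norms of the real and imaginary parts. Since $\mathcal B_L$ is closed, convex and symmetric, the triangle inequality extends to integrals.

**Lemma 3.** *Let $L\ge1$, let $g$ be real with $\|g\|_{L-1}\le R$, where $R\ge1$, and let $b\in C^\infty(\mathbb R)$. Then*
$$\|b(g)\|_L\le CR^k\sum_{i=0}^{k+1}\int_{-CR}^{CR}|b^{(i)}| .$$

*Proof.* As a distribution, $\phi^{(k+1)}=c_0\delta_0+\varrho$, where $c_0\ne0$ and $\varrho$ is locally bounded. Let $I=[-(k+2)\tau,(k+2)\tau]$. Choose $\tau>0$ so small that $(2k+3)\tau\le A/2$ and the operator $\nu\mapsto c_0\nu+(\varrho*\nu)|_I$ is invertible on $L^1(I)$. The latter holds for small $\tau$ by a Neumann series.

Suppose first that $\|g\|_{L-1}\le1/2$ and $|g|\le\tau$. After multiplication by a fixed cutoff, we may assume that $b$ is supported in $[-2\tau,2\tau]$. Write $\Delta_\tau b(t)=b(t)-b(t-\tau)$. The locally finite sum
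$$\tilde b(t)=\sum_{i\ge0}\binom{i+k}{k}b(t-i\tau)$$
satisfies $\Delta_\tau^{k+1}\tilde b=b$.

Solve $c_0\nu+\varrho*\nu=\tilde b^{(k+1)}$ on $I$. Then $\phi*\nu-\tilde b$ is a polynomial of degree at most $k$ on $I$. Applying $\Delta_\tau^{k+1}$ gives
$$b(t)=\int\phi(t-y)\,(\Delta_\tau^{k+1}\nu)(y)\,dy\qquad(|t|\le\tau).$$
The integral involves only $|y|\le A/2$. For such $y$ we have $g-y\in\mathcal B_{L-1}$, and so $\|\phi(g-y)\|_L\le1/A$. Therefore
$$\|b(g)\|_L\le C\|\nu\|_{L^1}\le C\sum_{i\le k+1}\int_{-2\tau}^{2\tau}|b^{(i)}| .$$
In general, apply this to $g/(CR)$ and $t\mapsto b(CRt)$. ∎

Taking $b(t)=t$ gives $\|u\|_L\le C\|u\|_{L-1}$. In particular, the coordinate functions have bounded norm at every depth. The next lemma multiplies a wave of frequency $M$ by a shallower network. It does so by displacing the wave fronts by about $1/M$.

**Lemma 4.** *Let $b(t)=\sum_{M<\omega\le2M}c_\omega e^{i\omega t}$, with $\omega$ ranging over integers. Let $\ell$ be a real linear function with coefficients bounded by a constant. If $|v|\le1$ on $\Omega$ and $\|v\|_{L-1}\le M$, then*
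$$\|b(\ell)\,v\|_L\le CM^{k+1}\int_0^{2\pi}|b| .$$

*Proof.* We may assume that $v$ is real. Choose $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(z)=z$ on $[-1,1]$, and write $\zeta(z)=\int\hat\zeta(\xi)e^{i\xi z}d\xi$. Let $\chi$ be smooth, supported in $[1/2,3]$, and equal to $1$ on $[1,2]$. Substituting $\xi=\lambda\omega/M$ in the term of frequency $\omega$ gives
$$b(\ell)\,v=\int b_\lambda(\ell+\lambda v/M)\,d\lambda,$$
where
$$b_\lambda(t)=\sum_\omega c_\omega m_\lambda(\omega/M)e^{i\omega t},\qquad m_\lambda(y)=\chi(y)\,y\,\hat\zeta(\lambda y).$$

For $0\le p\le k+1$, the function $y^pm_\lambda(y)$ is supported in $[1/2,3]$ and has $C^2$ norm at most $C(1+|\lambda|)^{-k-3}$. Its inverse Fourier transform satisfies the same bound in $L^1(\mathbb R)$. By Young's inequality,
$$\int_0^{2\pi}|b_\lambda^{(p)}|\le CM^p(1+|\lambda|)^{-k-3}\int_0^{2\pi}|b| .$$
Apply Lemma 3 with $R=C(1+|\lambda|)$. The interval there contains $O(R)$ periods, so
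$$\|b_\lambda(\ell+\lambda v/M)\|_L\le CM^{k+1}(1+|\lambda|)^{-2}\int_0^{2\pi}|b| .$$
Integration in $\lambda$ finishes the proof. ∎

Siegel and Xu (2024) obtain their lower bound from nearly orthogonal ridge functions. We multiply each such function by an independent random network that has one layer and one variable fewer.

**Theorem 3.** *Fix $D\ge1$, $L\ge1$ and $1\le j\le d$, and let $x$ denote any $j$ of the coordinates. For every large integer $N$ there are a set $\Xi\subseteq[-N,N]^j$, $1$-separated in the maximum norm, and a finitely supported random vector $\hat v\in\mathbb C^\Xi$, distributed as $-\hat v$, with the following properties. For $v(x)=\sum_{\xi\in\Xi}\hat v_\xi e^{iD\xi\cdot x}$ and $\Lambda=\ln^CN$:*

*(a) $|v|\le1$ on $\Omega$, and $\|v\|_L\le\Lambda N^{s_{L,j}}$.*

*(b) For every $u\in\mathbb C^\Xi$, with $|\cdot|$ the Euclidean norm,*
$$\mathbb E\exp\big(-\Lambda N^j|\hat v-u|^2\big)\le\exp(-N^j/\Lambda).$$

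*Proof.* We use induction on $L$. Write $x=(x_1,x')$, $M=\lfloor N/4\rfloor$ and $\alpha'=\alpha_{L-1,j-1}$.

We first choose an inner random function $v'(x')$. If $L=1$ or $j=1$, let $v'$ be a random sign, with $\Xi'=\{0\}$, $N'=1$ and $\Lambda'=3$. It satisfies (b), since $(1+e^{-3})/2<e^{-1/3}$. Otherwise take $v',\Xi',\Lambda'$ from the statement for $(L-1,j-1)$, with the largest $N'$ such that $\Lambda'(N')^{s_{L-1,j-1}}\le M$. In both cases,
$$\|v'\|_{L-1}\le M,\qquad N'\le\sqrt N,\qquad(N')^{j-1}\gtrsim N^{\alpha'}.$$

Let $\Theta=(3N'/M)\mathbb Z^{j-1}\cap[0,1]^{j-1}$. Its size is within a constant factor of $(N/N')^{j-1}$. For $a=1,\dots,M$, define the Dirichlet kernels
$$b_a(t)=\frac1M\sum_{M<\omega\le2M}e^{i\omega(t-2\pi a/M)} .$$
They satisfy $\sum_a|b_a(t)|^2=1$ and $\int_0^{2\pi}|b_a|\le C(\ln M)/M$. With independent copies $v_{\vartheta,a}$ of $v'$, put
$$S(x)=|\Theta|^{-1/2}\sum_{\vartheta\in\Theta}\sum_{a=1}^Mb_a\big(D(x_1+\vartheta\cdot x')\big)\,v_{\vartheta,a}(x').$$

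By Lemma 4,
$$\|S\|_L\lesssim|\Theta|^{1/2}M^{k+1}\lesssim N^{k+1+(j-1-\alpha')/2}=N^{s_{L,j}} .$$
At a fixed point, $S$ is a sum of independent symmetric terms, bounded by numbers whose squares add up to $1$. Its Lipschitz constant is at most $N^C$. Hoeffding's inequality and a union bound over a grid show that
$$\sup_\Omega|S|\le C\sqrt{\ln N} \tag{10}$$
with probability at least $1/2$.

The frequencies of $S$, divided by $D$, are the points $(\omega,\ \omega\vartheta+\xi')$ with $\xi'\in\Xi'$. They lie in $[-N,N]^j$. They are distinct and $1$-separated, because different values of $\vartheta$ give vectors $\omega\vartheta$ at distance at least $3N'$, while $\Xi'\subseteq[-N',N']^{j-1}$. Let $\Xi$ be this set.

Put $T=M|\Theta|$. The discrete Fourier transform in $a$ is unitary. For each $u\in\mathbb C^\Xi$ there are therefore deterministic vectors $u_{\vartheta,a}$ such that
$$|\hat S-u|^2=\frac1T\sum_{\vartheta,a}|\hat v_{\vartheta,a}-u_{\vartheta,a}|^2 .$$
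Independence and property (b) of $v'$ give
$$\mathbb E\exp\big(-\Lambda'T(N')^{j-1}|\hat S-u|^2\big)\le\exp\big(-T(N')^{j-1}/\Lambda'\big).$$
Here $T(N')^{j-1}$ is within a constant factor of $N^j$.

Finally, condition on the symmetric event (10), and let $v=S/(C\sqrt{\ln N})$. Conditioning multiplies the last expectation by at most $2$. Both (a) and (b) follow when $\Lambda$ is a sufficiently high power of $\ln N$. ∎

*Proof of the lower bounds in Theorem 1.* Let the given piece be a graph over the cube $Q\subset\mathbb R^n$. Fix a smooth probability density supported in $Q$. Its Fourier transform decays rapidly. For large $D$ and any $1$-separated set $\Xi$, the Gram matrix of the functions $e^{iD\xi\cdot x}$ under this density thus has off-diagonal absolute row sums at most $1/2$. This gives the inequality of Ingham (1936),
$$\Big\|\sum_\xi c_\xi e^{iD\xi\cdot x}\Big\|_{L^2(P)}^2\ge c\sum_\xi|c_\xi|^2 . \tag{11}$$

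Apply Theorem 3 with $j=n$. By (b) and Markov's inequality, $\hat v$ falls in any given ball of radius $1/(2\Lambda)$ with probability at most $\exp(-N^n/(2\Lambda))$. Its support therefore contains at least $\exp(N^n/(2\Lambda))$ vectors that are $1/(2\Lambda)$-separated.

Divide the corresponding functions by $\Lambda N^{s_{L,n}}$. Their real and imaginary parts then lie in $\mathcal B_L$. By (11), the $L^2(P)$ entropy of $\mathcal B_L$, and hence of $\mathcal F_A^L$, is at least $N^n/(4\Lambda)$ at scale $c\Lambda^{-2}N^{-s_{L,n}}$. Since $n/s_{L,n}=\alpha_{L,n}$, this is the required bound.

The uniform entropy is at least the $L^2(P)$ entropy. The bound on $\mathrm{fat}_\gamma$ then follows from (F1), applied on a fine net of $\mathcal X$. ∎

### 3.3 Discussions

Table 1 lists the first exponents for ELU, softsign and squared ReLU. Its first column agrees with the shallow exponent of Siegel and Xu (2024). The ambient dimension $d$ affects only the constants and the logarithmic factors.

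| | $L=1$ | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|---|
| $n=1$ | 1/3 | 1/3 | 1/3 | 1/3 |
| $n=2$ | 4/7 | 3/5 | 3/5 | 3/5 |
| $n=3$ | 3/4 | 21/26 | 30/37 | 30/37 |
| $n=4$ | 8/9 | 32/33 | 208/213 | 296/303 |

*Table 1: The exponent $\alpha_{L,n}$ for $k=2$.*

Theorem 1 also separates the Banach spaces $\mathcal V_L=\{u:\|u\|_L<\infty\}$. Spaces of this kind were introduced for ReLU by E and Wojtowytsch (2020). For $\phi=\max(0,t)^k$, they are the deep variation spaces of Nakhleh and Nowak (2026), up to equivalent norms and a shift of the depth index.

**Corollary 1.** $\mathcal V_1\subsetneq\mathcal V_2\subsetneq\dots\subsetneq\mathcal V_d$.

*Proof.* The inclusions are continuous by Lemma 3. If $\mathcal V_L=\mathcal V_{L+1}$, the open mapping theorem gives $\mathcal B_{L+1}\subseteq R\mathcal B_L$ for some $R$. For $L<d$, this contradicts (2) and Theorem 1 with $\mathcal X=\Omega$. ∎

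The upper bound uses only that $\phi_+-\phi_-$ vanishes to order *at least* $k$. For a smooth activation such as the sigmoid or tanh, every $k$ is allowed, and the entropy is $\gamma^{-o(1)}$ at every fixed depth. At the other end, the assumption $k\ge2$ is used in (1) and in (9). ReLU itself and max pooling are not covered.

## 4 Large Margin Classification

We now translate Theorem 1 into the two quantities in the proposed tradeoff. Let the labels be $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$ fixed. A classifier with $L$ hidden layers has scores $f(\cdot,y)\in\mathcal F_A^L$ and margin
$$\rho(f;x,y)=f(x,y)-\max_{y'\ne y}f(x,y').$$
For a distribution $P$ on $\mathcal X\times\mathcal Y$, let $err_P(f)=P(\rho\le0)$. For a sample $S$ of size $m$, let $err_S^\gamma(f)$ be the fraction of examples with $\rho\le\gamma$.

**Theorem 4.** *Let $\gamma$ be sufficiently small, and let $S$ consist of $m\ge2$ independent draws from $P$.*

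*(a) For every $P$, with probability at least $1-\delta$, every classifier with $L$ hidden layers satisfies*
$$err_P(f)\le2\,err_S^\gamma(f)+\frac{\gamma^{-\alpha_{L,n}}\ln^C(1/\gamma)+8\ln(1/\delta)}{m}.$$

*(b) For every learning rule there is a distribution $P$ on which some classifier with $L$ hidden layers has margin above $\gamma$ almost surely, while the rule has expected error $\gtrsim\min(1,\gamma^{-\alpha_{L,n}}/m)$.*

*Proof.* (a) Approximate each score within $\gamma/4$ on $\mathcal X$. The resulting classifiers $g$ form a set $\mathcal N$ with $\ln|\mathcal N|\lesssim\gamma^{-\alpha_{L,n}}$. For $f$ and its approximation $g$,
$$\{\rho(f)\le0\}\subseteq\{\rho(g)\le\gamma/2\}\subseteq\{\rho(f)\le\gamma\}.$$
An event of probability $p$ has empirical frequency below $p/2$ with probability at most $e^{-mp/8}$. Take a union bound over the middle events that have $p\ge8\ln(|\mathcal N|/\delta)/m$.

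(b) Take a $2\gamma$-shattered set $Z$ with $|Z|\gtrsim\gamma^{-\alpha_{L,n}}$. Given a sign pattern, let $g$ be half the difference of the functions realizing this pattern and its opposite. Then $g\in\mathcal F_A^L$, it has the prescribed signs, and $|g|\ge2\gamma$ on $Z$. The scores $(g,-g,0,\dots,0)$ thus realize any labeling of $Z$ by $\{1,2\}$ with margin at least $2\gamma$.

We finish with the argument of Ehrenfeucht et al. (1989). Put mass $p=\min(1/m,1/|Z|)$ on every point of $Z$ but one, put the remaining mass on that one, and choose the labeling at random. Each point of mass $p$ is absent from $S$ with probability at least $1/4$. It is then misclassified with probability at least $1/2$. Some labeling therefore gives expected error at least $(|Z|-1)p/8$. ∎

**Theorem 5.** *Let $m$ be sufficiently large.*

*(a) There are $m$ points of $\mathcal X$ and a margin $\gamma\gtrsim m^{-1/\alpha_{L,n}}$ such that, for every labeling by $\{1,2\}$, some classifier with $L$ hidden layers has $err_S^\gamma(f)=0$.*

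*(b) There is a margin $\gamma'\lesssim m^{-1/\alpha_{L,n}}$ with the following property. Label any $m$ points of $\mathcal X$ independently and uniformly by $\{1,2\}$. With probability at least $1-e^{-m/16}$, every classifier with $L$ hidden layers has $err_S^{\gamma'}(f)\ge1/4$.*

*Proof.* Part (a) follows from the construction in the proof of Theorem 4(b), with $\gamma$ chosen so that $|Z|\ge m$.

For (b), choose $\gamma'$ so that the net $\mathcal N$ from the proof of Theorem 4(a) has $\ln|\mathcal N|\le m/16$. If $err_S^{\gamma'}(f)<1/4$, then the approximation of $f$ in $\mathcal N$ classifies more than $3m/4$ points correctly. By Hoeffding's inequality, a fixed classifier does so with probability at most $e^{-m/8}$. A union bound over $\mathcal N$ completes the proof. ∎

These two theorems give both sides of the tradeoff. Suppose $L<n$. By Theorem 5, there are samples that $L+1$ hidden layers separate with a margin larger, by a power of $m$, than any margin that $L$ hidden layers attain on more than three quarters of the points. By Theorem 4, the extra layer also multiplies the worst-case number of examples needed at margin $\gamma$ by a power of $1/\gamma$, whatever the learning rule. Once $L\ge n$, an extra layer changes these worst-case quantities by at most logarithmic factors.

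## 5 Conclusion and Future Work

We have determined the capacity exponent of $\ell_1$-constrained networks at every depth, for activations of order $k\ge2$. Depth improves the attainable margin and increases the sample complexity, and one exponent governs both effects. That exponent grows with each hidden layer until the depth equals the intrinsic dimension of the data, and is constant afterwards.

The results hold for fixed $L$, $A$ and $d$ as the margin tends to zero. We have not optimized the constants or the powers of the logarithm, and removing the logarithms is a natural next step. It would also be interesting to know whether the spaces $\mathcal V_L$ continue to grow for $L>d$, where their entropy exponents agree.
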